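\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib,bbm}
\usepackage[margin=1.3in]{geometry}

\newtheorem*{theorem*}{Theorem}
\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indc}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\err}{\mathcal{E}}
\newcommand{\emm}{\mathcal{E}_{\textnormal{mm}}}
\newcommand{\dsep}{\delta_{\textnormal{sep}}}

\title{Sharp limits on the gain from tuning the Support Vector Machine with Gaussian features and a monotone link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The soft-margin Support Vector Machine (SVM) has one tuning parameter, and exact asymptotics give its best value for each data-generating model. In this paper, we determine how many samples this best choice can save. We consider the SVM without intercept on standard Gaussian features in the limit $p/n\to\delta$, with labels that depend on one linear combination of the features through a monotone link. The untuned SVM is obtained by sending the penalty to zero after this limit. We prove that (1) for every such link and every $\delta$, the untuned SVM on $4n$ samples is at least as accurate as the optimally tuned SVM on $n$ samples, (2) the factor improves to $\pi$ when the larger sample is in the separable phase, (3) neither constant can be lowered, and (4) no finite constant works if monotonicity is dropped. The factor $\pi$ is approached by the logistic model with a weak signal, and the factor $4$ by labels that are nearly pure noise in a band around the decision boundary.
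\end{abstract}

\section{Introduction}\label{sec:intro}
Fitting a Support Vector Machine (SVM) requires a choice of penalty. When the features are Gaussian and the dimension $p$ is proportional to the sample size $n$, the effect of this choice can be computed exactly. \citet{liu} derived a formula for the limiting misclassification error by a heuristic leave-one-out argument, and used it to define the optimal penalty for a given link between features and labels. The formula has to be solved numerically, one link at a time, so it does not say how large the benefit of tuning can be. We show that for monotone links the benefit is at most that of multiplying the sample size by four, and that this constant is sharp.

Limiting errors of margin classifiers are now known in many models \citep{huang,montanari,aubin,mignacco,loureiro,deng}, and \citet{aubin} give a rigorous version of the error formula above. The gain from tuning has mostly been studied through examples. \citet{risau} computed optimally tuned learning curves for particular rules by the replica method, and \citet{aubin} found numerically that the gain is small for noiseless labels. The closest general result that we know is due to \citet[Appendix F]{taheri}, who bound the ratio between the estimation errors of the best penalized and the best unpenalized convex classifier. They optimize the loss on both sides, they assume $n>p$ and a smooth link, and their bound depends on the link. We keep the hinge loss, allow every ratio $p/n$ and every monotone link, and find the best constants. The existence of such constants depends on the loss. Unpenalized least squares has limiting error $1/2$ at $p=n$ (see \citealp{aubin}), and there it loses to tuned least squares run on any fixed fraction of the data.

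\subsection{Problem formulation}
We use the model of \citet{liu}. The data points $(x_i,y_i)\in\R^p\times\{+1,-1\}$, $i=1,\dots,n$, are i.i.d.\ with
\[x_i\sim N(0,I_p),\qquad \Prob(y_i=1\mid x_i)=\ell\left(a_0^Tx_i/\sqrt p\right),\]
where $\norm{a_0}^2=p$ and the link $\ell$ takes values in $[0,1]$. For $\lambda>0$ the SVM is
\[\hat a=\arg\min_a\ \sum_{i=1}^n\left(1-\frac{y_ix_i^Ta}{\sqrt p}\right)_++\lambda\norm{a}^2 .\]
Let $V$ have the law of $y_ia_0^Tx_i/\sqrt p$, and let $Z\sim N(0,1)$ be independent of $V$. The density of $V$ with respect to $N(0,1)$ is $1+\eta$, where
\[\eta(v)=\ell(v)-\ell(-v).\]
We always assume $m:=\E V>0$. We call the link \emph{monotone} if $\eta$ is nondecreasing. This covers every nondecreasing and nonconstant $\ell$, such as the logistic, probit and indicator links, with or without random label flips.

Let $\mathcal M_\gamma(h)=\min_z\{(1-z)_++(z-h)^2/(2\gamma)\}$, and let $(\alpha_*,\sigma_*)$ be the minimizer over $\R\times[0,\infty)$ of
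\begin{equation}\label{eq:L}
\mathcal L(\alpha,\sigma)=\sup_{\gamma>0}\left\{\E\mathcal M_\gamma(\alpha V+\sigma Z)-\frac{\delta\sigma^2}{2\gamma}\right\}+\lambda\delta(\alpha^2+\sigma^2).
\end{equation}
We rely on the following known limit, written in our normalization.
\begin{theorem*}[\citealp{aubin}, Theorem 2.2, for the hinge loss]
Fix $\ell$ and $\lambda>0$, and let $n,p\to\infty$ with $p/n\to\delta\in(0,\infty)$. Then $a_0^T\hat a/p\to\alpha_*$ and $\norm{\hat a}^2/p\to\alpha_*^2+\sigma_*^2$ in probability.
\end{theorem*}
\noindent We check in Appendix~\ref{app:eq} that the minimizer is unique, that $\alpha_*,\sigma_*>0$, and that a unique $\gamma_*\in(0,\infty)$ satisfies
\begin{equation}\label{eq:gamma}
\E\min\left\{(1-\alpha_*V-\sigma_*Z)_+,\gamma_*\right\}^2=\delta\sigma_*^2 .
\end{equation}
Put $\kappa=\kappa(\delta,\lambda)=\alpha_*/\sigma_*$, the cotangent of the limiting angle between $\hat a$ and $a_0$. The misclassification error on a new data point converges in probability to
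\begin{equation}\label{eq:err}
\err(\delta,\lambda)=\Prob(\kappa V+Z<0).
\end{equation}
For a monotone link the right hand side is strictly decreasing in $\kappa$. The optimally tuned error is $\err_*(\delta)=\inf_{\lambda>0}\err(\delta,\lambda)$. Multiplying the sample size by $C$ replaces $\delta$ by $\delta/C$. We ask the following questions:
\begin{itemize}
\item[1] For which $C$ does the SVM with $\lambda\downarrow0$ at ratio $\delta/C$ always reach the error $\err_*(\delta)$?
\item[2] Does a smaller $C$ suffice when the data are separable?
\item[3] For which links is tuning most valuable?
\end{itemize}
Separable data are treated first, in Section~\ref{sec:sep}. Section~\ref{sec:gen} covers all ratios, and Section~\ref{sec:ex} gives the matching examples. The limit $\lambda\downarrow0$ is always taken after $n,p\to\infty$. The proofs are in the appendices.

\subsection{Notations}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_0=\phi(0)=1/\sqrt{2\pi}$. Note that $m\le\E|V|=2\phi_0$. We put $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. For a random variable, $\norm{\cdot}$ is the $L^2$ norm. For a monotone link, $U$ denotes a random variable independent of $Z$ with law $\phi(v)\,d\eta(v)/m$. This is a probability law by integration by parts, and it is symmetric because $\eta$ is odd.

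\section{The SVM with separable data}\label{sec:sep}
In this section the link is monotone. Define
\[D(\kappa)=m^2\,\frac{1+\kappa^{-2}}{\sqrt{1+(2-4/\pi)\kappa^2}},\qquad\kappa>0 .\]
This function decreases strictly from $\infty$ to $0$, and it depends on the link only through $m$. The first two results bound the ratio $\delta$ at which the SVM reaches a given $\kappa$.

\begin{result}\label{res:upper}
For a monotone link and all $\delta,\lambda>0$, we have $\delta\le D(\kappa(\delta,\lambda))$.
\end{result}

\begin{result}\label{res:lower}
For a monotone link and all $\delta,\lambda>0$ such that $\gamma_*\ge2$, we have $\pi\delta\ge D(\kappa(\delta,\lambda))$.
\end{result}

\noindent The condition $\gamma_*\ge2$ holds for small penalties when $\delta$ exceeds
\[\dsep=\inf_{k\in\R}\E(kV+Z)_-^2 ,\]
which is the threshold for linear separability \citep{cover,candes,montanari}. We have $\dsep<1/2$, because the function being minimized has value $1/2$ and derivative $-2m\phi_0$ at $k=0$.

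\begin{result}\label{res:mm}
Let $\delta>\dsep$ and $\lambda\downarrow0$. Then $\gamma_*\to\infty$, and $(\alpha_*,\sigma_*)$ converges to the point $(\alpha_0,\sigma_0)$ of least norm in
\[\mathcal C=\left\{(\alpha,\sigma):\ \sigma\ge0,\ \E(1-\alpha V-\sigma Z)_+^2\le\delta\sigma^2\right\}.\]
Moreover $\sigma_0>0$, so the limit $\emm(\delta)=\lim_{\lambda\downarrow0}\err(\delta,\lambda)$ exists.
\end{result}

\noindent In polar coordinates, this least norm problem is the formula of \citet[Corollary 2.1]{montanari}. Hence $\emm(\delta)$ is also the limiting error of the max-margin classifier under their assumptions, which hold when $\ell$ is continuous with values in $(0,1)$.

Now let $\lambda'$ be so small that $\gamma_*\ge2$ at $(\delta,\lambda')$, and let $\lambda$ be arbitrary. Results~\ref{res:upper} and~\ref{res:lower} give $D(\kappa(\delta,\lambda'))\le\pi\delta\le D(\kappa(\pi\delta,\lambda))$. Since $D$ is decreasing, we obtain the following.

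\begin{corollary}\label{cor:pi}
For a monotone link and every $\delta>\dsep$, in particular for every $\delta\ge1/2$,
\[\err_*(\pi\delta)\ge\emm(\delta).\]
\end{corollary}

\noindent So in the separable phase, no penalty lets the soft margin beat the hard margin while using only a fraction $1/\pi$ of the data.

\section{The SVM at an arbitrary ratio}\label{sec:gen}
We now drop separability. Dividing the SVM objective by $n$ gives the average hinge loss plus $\lambda(p/n)\norm{a}^2/p$. Thus $\lambda\delta$ measures the strength of the penalty in a way that can be compared across sample sizes. Our main result says that four times more data make up for any reduction of this strength.

\begin{result}\label{res:four}
For a monotone link, let $\delta,\delta',\lambda,\lambda'>0$ satisfy $\delta'\le\delta/4$ and $\lambda'\delta'\le\lambda\delta$. Then
\[\kappa(\delta',\lambda')\ge\kappa(\delta,\lambda)\qquad\text{and}\qquad\err(\delta',\lambda')\le\err(\delta,\lambda).\]
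\end{result}

\noindent Letting $\lambda'\downarrow0$ and then optimizing over $\lambda$ gives a lower bound on the optimally tuned error.

\begin{corollary}\label{cor:four}
For a monotone link and every $\delta>0$,
\[\err_*(\delta)\ge\limsup_{\lambda\downarrow0}\err(\delta/4,\lambda).\]
\end{corollary}

\paragraph{The origin of the constant} Let $u(h)=\min\{(1-h)_+/\gamma_*,1\}$. It plays the role of the dual weight of a data point whose leave-one-out margin is $h$. For a monotone link, we show in Appendix~\ref{app:eq} that
\begin{equation}\label{eq:dq}
\delta\kappa^2=\frac{m^2d^2}{q},\qquad d=\E u(\alpha_*U+\sigma_*Z),\qquad q=\E u(\alpha_*V+\sigma_*Z)^2 .
\end{equation}
Here $d$ is the share of the increase of the link that the support vectors see, and $q$ is the noise that they bring. If $\gamma_*\le2$, then $u(h)+u(-h)\ge1$, so the symmetry of $U$ gives $d\ge1/2$. A stronger penalty can therefore at most double $d$. We show that at a fixed angle it cannot also lower $q$, and this gives the factor $4$. If $\gamma_*>2$, then $d$ can be arbitrarily small, and Result~\ref{res:lower} is used instead.

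\paragraph{The large penalty case} For fixed $\delta$, both $d$ and $q$ tend to $1$ as $\lambda\to\infty$ (Appendix~\ref{app:eq}). Hence
\begin{equation}\label{eq:mean}
\lim_{\lambda\to\infty}\kappa(\delta,\lambda)^2=m^2/\delta ,
\end{equation}
which is the value for the classifier with direction $\sum_iy_ix_i$. Apply Result~\ref{res:four} to the ratios $4\delta$ and $\delta$, and let the penalty at $4\delta$ tend to infinity. This shows that $\kappa(\delta,\lambda)^2\ge m^2/(4\delta)$ for every monotone link and all $\delta,\lambda>0$.

\section{Extremal examples}\label{sec:ex}
In this section we show that the constants $\pi$ and $4$ cannot be improved, and that an assumption on the link is needed. In the last two examples we specify $\eta$ on $(0,\infty)$, extend it as an odd function, and take $\ell=(1+\eta)/2$.

\subsection{The logistic model}
\begin{result}\label{res:expi}
Let $\ell(v)=1/(1+e^{-cv})$ with $0<c<1/2$. If $0<C<\pi(1-2c)^2$, then
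\[\err_*(C/2)<\emm(1/2).\]
\end{result}
\noindent So Corollary~\ref{cor:pi} is sharp for the logistic model at $n=2p$, as the signal becomes weak.

\subsection{The noisy band model}
For $0<\epsilon<1$, let $\eta=\epsilon$ on $(0,1)$ and $\eta=1$ on $[1,\infty)$. This link is monotone. The labels are exact outside a band around the decision boundary, and are close to fair coins inside it.
\begin{result}\label{res:exfour}
For every $0<C<4$ there is an $\epsilon$ such that, for this link and all sufficiently small $\delta$,
\begin{equation}\label{eq:beat}
\err_*(\delta)<\liminf_{\lambda\downarrow0}\err(\delta/C,\lambda).
\end{equation}
\end{result}
\noindent The untuned SVM puts its margin boundary just inside the band, so its support vectors see only one of the two large jumps of the link. A suitable penalty moves the boundary just outside. This nearly doubles $d$ and hardly changes $q$.

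\subsection{A non-monotone model}
For $0<\epsilon<1$, define $h\in(0,1)$ by $\phi(0)-\phi(h)=(1-3\epsilon/4)(\phi(h)-\phi(1))$. Let $\eta=\epsilon-1$ on $(h,1)$ and $\eta=1$ on the rest of $(0,\infty)$.
\begin{result}\label{res:exinf}
For every $C>0$ there is an $\epsilon$ such that \eqref{eq:beat} holds for this link and all sufficiently small $\delta$.
\end{result}
\noindent We have not determined the best constant for smaller classes of links. For logistic links, over all slopes and all ratios, our results place it in $[\pi,4]$.

\begin{thebibliography}{99}

\bibitem[Aubin et~al.(2020)]{aubin}
B.~Aubin, F.~Krzakala, Y.~M. Lu and L.~Zdeborov\'a. Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization. \emph{NeurIPS}, 2020. arXiv:2006.06560.

\bibitem[Bean et~al.(2013)]{bean}
D.~Bean, P.~J. Bickel, N.~El~Karoui and B.~Yu. Optimal M-estimation in high-dimensional regression. \emph{PNAS}, 110, 2013.

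\bibitem[Cand\`es and Sur(2020)]{candes}
E.~J. Cand\`es and P.~Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Cover(1965)]{cover}
T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, 14, 1965.

\bibitem[Deng et~al.(2022)]{deng}
Z.~Deng, A.~Kammoun and C.~Thrampoulidis. A model of double descent for high-dimensional binary linear classification. \emph{Information and Inference}, 11, 2022.

\bibitem[Huang(2017)]{huang}
H.~Huang. Asymptotic behavior of support vector machine for spiked population model. \emph{JMLR}, 18, 2017.

\bibitem[Karlin and Novikoff(1963)]{karlin}
S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13, 1963.

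\bibitem[Koo et~al.(2008)]{koo}
J.-Y. Koo, Y.~Lee, Y.~Kim and C.~Park. A Bahadur representation of the linear support vector machine. \emph{JMLR}, 9, 2008.

\bibitem[Liu(2019)]{liu}
H.~Liu. Exact high-dimensional asymptotics for Support Vector Machine. arXiv:1905.05125, 2019.

\bibitem[Loureiro et~al.(2021)]{loureiro}
B.~Loureiro, C.~Gerbelot, H.~Cui, S.~Goldt, F.~Krzakala, M.~M\'ezard and L.~Zdeborov\'a. Learning curves of generic features maps for realistic datasets with a teacher-student model. \emph{NeurIPS}, 2021.

\bibitem[Mignacco et~al.(2020)]{mignacco}
F.~Mignacco, F.~Krzakala, Y.~M. Lu and L.~Zdeborov\'a. The role of regularization in classification of high-dimensional noisy Gaussian mixture. arXiv:2002.11544, 2020.

\bibitem[Montanari et~al.(2019)]{montanari}
A.~Montanari, F.~Ruan, Y.~Sohn and J.~Yan. The generalization error of max-margin linear classifiers: High-dimensional asymptotics in the overparametrized regime. arXiv:1911.01544, 2019. Numbering as in the version of July 2020.

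\bibitem[P\'olya(1949)]{polya}
G.~P\'olya. Remarks on computing the probability integral in one and two dimensions. \emph{Proceedings of the First Berkeley Symposium on Mathematical Statistics and Probability}, 1949.

\bibitem[Risau-Gusman and Gordon(2001)]{risau}
S.~Risau-Gusman and M.~B. Gordon. Statistical mechanics of soft margin classifiers. arXiv:cond-mat/0102319, 2001.

\bibitem[Taheri et~al.(2020)]{taheri}
H.~Taheri, R.~Pedarsani and C.~Thrampoulidis. Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. arXiv:2006.08917, 2020.

\end{thebibliography}

\appendix

\section{Proofs of the results in Section~\ref{sec:sep} and Section~\ref{sec:gen}}
In both appendices we put $\nu=\lambda\delta$, and we drop the stars from $\alpha_*,\sigma_*,\gamma_*$ when no confusion can arise.

\subsection{The equations}\label{app:eq}
We pass to a saddle point problem over functions, as \citet{montanari} do for the hard margin. Since $\mathcal M_\gamma(h)=\max_{0\le u\le1}\{u(1-h)-\gamma u^2/2\}$, taking the supremum over $\gamma$ in \eqref{eq:L} gives
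\begin{equation}\label{eq:saddle}
\mathcal L(\alpha,\sigma)=\max_u\left\{\E[u(1-\alpha V-\sigma Z)]-\sigma\sqrt\delta\,\norm u\right\}+\nu(\alpha^2+\sigma^2),
\end{equation}
where $u$ ranges over the $[0,1]$-valued functions of $(V,Z)$. So $\mathcal L$ is strongly convex. Its minimizer is unique, is continuous in $(\delta,\nu)$, and satisfies $\nu(\alpha^2+\sigma^2)\le\mathcal L(0,0)=1$.

The expression in braces is concave and weakly upper semicontinuous in $u$, on a weakly compact convex subset of $L^2$. By the minimax theorem there is a saddle point $(\alpha,\sigma,u)$. Optimality in $(\alpha,\sigma)$ reads
\begin{equation}\label{eq:kkt}
2\nu\alpha=\E[uV],\qquad 2\nu\sigma=\left(\E[uZ]+\sqrt\delta\,\norm u\right)_+ .
\end{equation}
If $\sigma=0$, then $u=\indc{\alpha V<1}$ is nonzero and independent of $Z$, which contradicts the second equation. So $\sigma>0$, and then $u\ne0$. Optimality in $u$ now gives
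\[u=\min\{(1-\alpha V-\sigma Z)_+/\gamma,\,1\},\qquad\gamma=\sigma\sqrt\delta/\norm u .\]
This $\gamma$ solves \eqref{eq:gamma}, whose left hand side is strictly increasing in $\gamma_*$.

We measure margins in units of $\sigma$. Put
\[t=\frac1\sigma,\quad w=\frac\gamma\sigma,\quad b=t-w,\quad W=\kappa V+Z,\quad\psi(z)=\min\{(t-z)_+,w\},\]
so that $u=\psi(W)/w$. We call $\psi$ the \emph{ramp on $[b,t]$}. Let $F$ and $f$ be the distribution function and the density of $W$, and let $P=F(t)-F(b)$. Gaussian integration by parts gives $\E[uZ]=-P/w$. Thus \eqref{eq:gamma} and \eqref{eq:kkt} become
\begin{equation}\label{eq:system}
\E\psi(W)^2=\delta,\qquad\delta-P=2\nu\gamma,\qquad\E[V\psi(W)]=2\nu\gamma\kappa .
\end{equation}
The first two are the equations of \citet{liu}. If $\kappa\le0$, then $\E[\psi(W)\mid V]$ is positive and nondecreasing in $V$, so $\E[V\psi(W)]\ge m\,\E\psi(W)>0$. This contradicts the third equation. Hence $\kappa>0$.

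For the rest of this appendix the link is monotone. Put $M=m/\kappa$ and $\tilde W=\kappa U+Z$, and let $\tilde F$ be the distribution function of $\tilde W$. For a bounded smooth $\chi$ with bounded derivative, integration by parts gives $\E[V\chi(V)]=\E\chi'(V)+m\,\E\chi(U)$. With $\chi(v)=\Phi(z-\kappa v)$ we get
\begin{equation}\label{eq:stein}
T(z):=\E\left[V\indc{W\le z}\right]=m\tilde F(z)-\kappa f(z).
\end{equation}
We will often use the identities
\[\psi(r)=\int_b^t\indc{r\le z}\,dz,\qquad\psi(r)^2=\int_b^t2(t-z)\indc{r\le z}\,dz .\]
Integrating \eqref{eq:stein} over $[b,t]$ and using \eqref{eq:system}, we obtain
\begin{equation}\label{eq:key}
\delta=\E\psi(W)^2=M\,\E\psi(\tilde W).
\end{equation}
This says $\delta=w^2q=Mwd$, which proves \eqref{eq:dq}. If $\lambda\to\infty$ with $\delta$ fixed, then $\alpha,\sigma\to0$, and $\gamma\le\delta/(2\nu)\to0$. So $d,q\to1$, which proves \eqref{eq:mean}.

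\subsection{Proof of Result~\ref{res:upper}}\label{app:upper}
Write $D(\kappa)=M^2J$, where
\[J=\frac{1+\kappa^2}{\sqrt{1+c_0\kappa^2}},\qquad c_0=2-\frac4\pi=0.7267\ldots\]
We compare the given link with the indicator link. Let $W_0=\kappa|Z'|+Z$, where $Z'$ is an independent copy of $Z$, and let $F_0$ be its distribution function. Fix $z$, and for $r\ge0$ put
\[A(r)=\Phi(z+r)-\Phi(z-r),\qquad B(r)=\Phi(z+r)+\Phi(z-r)-2\Phi(z).\]
Pairing $v$ with $-v$ gives
\begin{align}
F(z)-F_0(z)&=\int_0^\infty(1-\eta(v))A(\kappa v)\phi(v)\,dv\ \ge\ 0,\nonumber\\
M\big(\tilde F(z)-\Phi(z)\big)&=\frac1\kappa\int_{(0,\infty)}B(\kappa r)\phi(r)\,d\eta(r).\label{eq:Ftilde}
\end{align}
We claim that $B'\le z_-A$. For $z\ge0$ we have $B'\le0$. For $z<0$ we have $B'(r)=-\int_{z-r}^{z+r}x\phi(x)\,dx$, and the claim follows from $\int_{z-r}^{z+r}(x-z)\phi(x)\,dx\ge0$. Therefore
\[\frac1\kappa B(\kappa r)\phi(r)\le z_-\int_0^rA(\kappa v)\phi(v)\,dv .\]
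Integrate this against $d\eta(r)$, and use $\int_{(v,\infty)}d\eta\le1-\eta(v)$. This gives
\[M\big(\tilde F(z)-\Phi(z)\big)\le z_-\big(F(z)-F_0(z)\big).\]
Since $t>0$, we have $z_-\le t-z$ on $[b,t]$. Integrating over this interval yields
\[2M\big(\E\psi(\tilde W)-\E\psi(Z)\big)\le\E\psi(W)^2-\E\psi(W_0)^2 .\]
Let $f_0$ be the density of $W_0$. By \eqref{eq:key} and completion of the square,
\[\delta=2M\E\psi(\tilde W)-\E\psi(W)^2\le\int\left(2M\psi\phi-\psi^2f_0\right)\le M^2\int\frac{\phi^2}{f_0}.\]
The last step is the usual route to a Fisher information bound \citep{bean,taheri}.

Put $s=(1+\kappa^2)^{-1/2}$. Then $f_0(z)=2s\phi(sz)\Phi(\kappa sz)$. We symmetrize the integrand and apply the inequality $4\Phi(x)\Phi(-x)\ge e^{-2x^2/\pi}$ of \citet{polya}:
\[\int\frac{\phi^2}{f_0}=\int\frac{\phi(z)^2\,dz}{4s\,\phi(sz)\Phi(\kappa sz)\Phi(-\kappa sz)}\le\frac1s\left(2-s^2-\frac{4\kappa^2s^2}{\pi}\right)^{-1/2}=J .\]
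Hence $\delta\le M^2J$. \qed

\subsection{Proof of Result~\ref{res:lower}}
We first show that the ramp cannot be too small. The proof uses a sign change argument of the kind in \citet{karlin}.

\begin{lemma}\label{lem:floor}
If $b\le0$, then $\E\psi(Z)\ge\phi_0$.
\end{lemma}
\begin{proof}
Put $\xi_1(z)=\psi(z)^2-\indc{b<z<t}$ and $\xi_2(z)=z\psi(z)+\indc{b<z<t}$. Gaussian integration by parts gives $\E\xi_2(x+Z)=x\,\E\psi(x+Z)$ for all $x$. Evaluating and differentiating at $x=0$, we get $\E\xi_2(Z)=0$ and $\E[Z\xi_2(Z)]=\E\psi(Z)$. By \eqref{eq:system},
\[\E\xi_1(W)=2\nu\gamma>0,\qquad\E\xi_2(W)=\kappa\,\E[V\psi(W)]>0 .\]
We will deduce that $\E\xi_1(Z)>0$.

Let $Q$ be the probability law on $(-\infty,t)$ with density proportional to $\psi\phi$. Define
\[c=\frac{\E\xi_1(Z)}{\E\psi(Z)},\qquad\beta=-\textnormal{Cov}_Q(z,\xi_1/\psi),\qquad\zeta=c\psi-\xi_1-\beta\xi_2 .\]
These choices give $\E\zeta(Z)=\E[Z\zeta(Z)]=0$. The function $\xi_1/\psi$ is nonincreasing and not constant, so $\beta>0$. Also $\textnormal{Cov}_Q(z,\xi_2/\psi)=1$, and $(\xi_1+\xi_2)/\psi=z+\psi(z)$ is nondecreasing. Hence $1-\beta=\textnormal{Cov}_Q(z,z+\psi)\ge0$.

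On $(-\infty,b)$, the function $\zeta(z)=w(c-w-\beta z)$ is affine with negative slope. On $(b,t)$ we have $\zeta=(1-\beta)(1-\psi^2)+(c-\beta t)\psi$, which is concave in $z$ and has a nonnegative limit at $t$. On $(t,\infty)$ we have $\zeta=0$. So on each side of $b$, the set where $\zeta<0$ is empty or is a bounded interval adjacent to $b$. Thus there are $z_1\le z_2$ such that, almost everywhere, $\zeta\le0$ on $[z_1,z_2]$ and $\zeta\ge0$ outside.

The ratio $f(z)/\phi(z)=\E\exp(\kappa Vz-\kappa^2V^2/2)$ is convex. Let $\Lambda$ be its secant line through $z_1$ and $z_2$, or its tangent line if $z_1=z_2$. Then
\[\E\zeta(W)=\int\zeta\,(f/\phi-\Lambda)\,\phi\ \ge\ 0 .\]
So $c\,\E\psi(W)\ge\E\xi_1(W)+\beta\,\E\xi_2(W)>0$. Hence $c>0$, that is, $\E\xi_1(Z)>0$.

Finally, when $b\le0$,
\[\xi_1(z)+\xi_2(z)=\psi(z)(z+\psi(z))\le w(\psi(z)-z_-).\]
Indeed, equality holds outside $(b,t)$. The inequality reads $t\psi\le tw$ on $[b,0]$, and $t\psi\le w\psi$ on $[0,t]$. Taking expectations at $Z$ gives $\E\psi(Z)\ge\E Z_-=\phi_0$.
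\end{proof}

The assumption $\gamma\ge2$ means $b\le-t$. By \eqref{eq:Ftilde}, the function $\tilde F-\Phi$ is odd and is nonnegative on $(-\infty,0]$. Its integral over $[b,t]$ is therefore nonnegative. With \eqref{eq:key} and Lemma~\ref{lem:floor}, this gives
\begin{equation}\label{eq:floor}
\delta\ge M\,\E\psi(Z)\ge M\phi_0 .
\end{equation}
Suppose for a contradiction that $M^2J>\pi\delta$. Put $k=\kappa^2$. Then \eqref{eq:floor} gives
\begin{equation}\label{eq:contra}
MJ>\pi\phi_0,\qquad\text{or equivalently}\qquad 2\phi_0\kappa m>k/J .
\end{equation}

\paragraph{Step 1: bounds on $k$ and $J$} Since $m\le2\phi_0$, \eqref{eq:contra} implies $J>\pi\kappa/2$. After squaring, this reads
\[1>\left(\frac{\pi^2}4-2\right)k+\left(\frac{\pi^2}2-\pi-1\right)k^2\ge0.467k+0.793k^2 ,\]
which forces $k<7/8$. Next,
\[(1+2k)^2(1+c_0k)-(1+k)^4=k\left[c_0+(4c_0-2)k-(4-4c_0)k^2-k^3\right].\]
The bracket is concave for $k\ge0$. It is positive at $k=0$ and at $k=7/8$, where it equals $0.0137\ldots$ So it is positive in between, and
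\begin{equation}\label{eq:J}
J\le\frac{1+2k}{1+k}<\frac32 .
\end{equation}

\paragraph{Step 2: two bounds on the left tail of $W$} Let $\chi(x)=\E(x+Z)_-^2$. Then $\chi(x)+\chi(-x)=1+x^2$, and $\chi(-x)-\chi(x)$ has derivative $2\E|x+Z|\ge4\phi_0$. Recall that $0\le\eta\le1$ on $(0,\infty)$ and $m=2\int_0^\infty v\eta\phi$. By \eqref{eq:contra} and \eqref{eq:J},
\begin{align}
2\E W_-^2&=1+k-2\int_0^\infty\big(\chi(-\kappa v)-\chi(\kappa v)\big)\eta(v)\phi(v)\,dv\nonumber\\
&\le1+k-4\phi_0\kappa m\ <\ 1+k-\frac{2k}J\ \le\ \frac1J.\label{eq:tail1}
\end{align}
Similarly, from $2\Phi(x)-1\ge2\phi_0(x-x^3/6)$ for $x\ge0$ and $\int_0^\infty v^3\phi=2\phi_0$,
\begin{align}
2F(0)&=1-2\int_0^\infty\big(2\Phi(\kappa v)-1\big)\eta(v)\phi(v)\,dv\nonumber\\
&\le1-2\phi_0\kappa m+\frac{2\kappa^3}{3\pi}\ <\ 1-\frac kJ+\frac k4\ \le\ \frac1J.\label{eq:tail2}
\end{align}
The last inequality is equivalent to $1+k/4\le\sqrt{1+c_0k}$, which holds for $k\le1$.

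\paragraph{Step 3: the left part of the ramp} Write $\psi=\psi_L+\psi_R$, where $\psi_L$ and $\psi_R$ are the ramps on $[b,0]$ and $[0,t]$. Let $\Delta=F-\Phi/J$. Since $f/\phi$ is convex, the set where $\Delta'<0$ is an interval. Also $\Delta(-\infty)=0$, and $\Delta(0)<0$ by \eqref{eq:tail2}. So there is $z_0\in[-\infty,0)$ with $\Delta\ge0$ on $(-\infty,z_0)$ and $\Delta\le0$ on $(z_0,0]$. By \eqref{eq:tail1},
\[\E\psi_L(W)^2-\frac1J\E\psi_L(Z)^2=\int_b^02|z|\Delta(z)\,dz\le\max\left\{0,\ \E W_-^2-\frac1{2J}\right\}=0 .\]
Now choose $\theta\in(0,1]$ with $\E\psi_L(Z)=\theta\,\E Z_-$. For $z\ge b/\theta$ we have $\theta z_-\le\psi_L(z)\le|b|$, and for $z\le b/\theta$ we have $\theta z_-\ge\psi_L(z)=|b|$. Hence $(\psi_L-\theta z_-)(\psi_L+\theta z_--2|b|)\le0$ everywhere. Taking expectations gives $\E\psi_L(Z)^2\le\theta^2/2=\pi(\E\psi_L(Z))^2$. Altogether,
\[\norm{\psi_L(W)}\le\sqrt{\pi/J}\ \E\psi_L(Z).\]

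\paragraph{Step 4: the right part of the ramp} The variable $V$ is stochastically larger than a standard normal. So for $z\ge0$ we have $F(z)\le\Phi(z/\sqrt{1+k})\le\Phi(z)\le2\Phi(z)^2$. By Minkowski's inequality and \eqref{eq:J},
\[\norm{\psi_R(W)}\le\int_0^t\sqrt{F(z)}\,dz\le\sqrt2\ \E\psi_R(Z)\le\sqrt{\pi/J}\ \E\psi_R(Z).\]
Adding the two parts and using \eqref{eq:floor}, we get
\[\sqrt\delta=\norm{\psi(W)}\le\sqrt{\pi/J}\ \E\psi(Z)\le\sqrt{\pi/J}\ \frac\delta M .\]
So $M^2J\le\pi\delta$, a contradiction. \qed

\subsection{Proof of Result~\ref{res:mm}}
Let $\mathcal L_0$ denote the maximum in \eqref{eq:saddle}. It is continuous, convex and nonnegative. It vanishes on $\mathcal C$ by the Cauchy--Schwarz inequality. Outside $\mathcal C$ it is positive, as one sees by taking $u=\min\{(1-\alpha V-\sigma Z)_+/K,1\}$ with $K$ large. So $\mathcal C$ is closed and convex, and it contains no point with $\sigma=0$. It is nonempty: if $\E(kV+Z)_-^2<\delta$, then $(k\sigma,\sigma)\in\mathcal C$ for large $\sigma$.

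Let $r$ and $r_0$ be the norms of $(\alpha_*,\sigma_*)$ and $(\alpha_0,\sigma_0)$. Then
\[\mathcal L(\alpha_*,\sigma_*)=\mathcal L_0(\alpha_*,\sigma_*)+\nu r^2\le\nu r_0^2 .\]
So $r\le r_0$, and every limit point as $\nu\to0$ lies in $\mathcal C$. This proves the convergence. Substituting \eqref{eq:kkt} into \eqref{eq:saddle} gives $\mathcal L(\alpha_*,\sigma_*)=\E u-\nu r^2$, so $\E u\le2\nu r_0^2\to0$. On the fixed event $V^2+Z^2\le1/(4r_0^2)$, which has positive probability, we have $u\ge\min\{1,1/(2\gamma_*)\}$. Hence $\gamma_*\to\infty$. \qed

\subsection{Proof of Result~\ref{res:four}}
Give the index $1$ to all quantities at $(\delta',\lambda')$. If $\gamma_1\ge2$, then Results~\ref{res:upper} and~\ref{res:lower} give $D(\kappa_1)\le\pi\delta'<\delta\le D(\kappa(\delta,\lambda))$, and we are done. So assume $\gamma_1<2$. As explained after \eqref{eq:dq}, this gives $d_1\ge1/2$.

Suppose that $\kappa(\delta,\lambda)>\kappa_1$. Increase $\delta$ while keeping $\nu$ fixed. Then $\kappa$ varies continuously, and it tends to $0$ by Result~\ref{res:upper}. So there are parameters, to which we give the index $2$, with
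\[\kappa_2=\kappa_1,\qquad\delta_2\ge4\delta_1,\qquad\nu_2\ge\nu_1 .\]
The two solutions share $\kappa,M,W,F,\tilde F$ and $T$, but have different ramps. We will show that $t_1\le t_2$ and $b_1\le b_2$. We use two facts.
\begin{itemize}
\item[(i)] $T(z)/F(z)=\E[V\mid W\le z]$ is nondecreasing. Indeed, the law of $V$ given $W=z$ is a fixed law tilted by $e^{\kappa vz}$, so $\E[V\mid W=z]$ is nondecreasing.
\item[(ii)] $z+f(z)/F(z)$ is nondecreasing. Indeed, $F(z)e^{z^2/2}=\int e^{zx}\Prob(\kappa V\le x)\phi(x)\,dx$ is log-convex.
\end{itemize}

\paragraph{Step 1: $t_1\le t_2$} Suppose $t_1>t_2$. If $b_1\le b_2$, then $\psi_1\ge\psi_2$, and \eqref{eq:key} gives $\delta_1\ge\delta_2$, which is false. So $b_1>b_2$. Let $\bar T_i$ be the average of $T$ over $[b_i,t_i]$. The third equation of \eqref{eq:system} says $2\nu_i\kappa=t_i\bar T_i$, so $\bar T_2>0$. By (i), $T$ is nondecreasing from any point at which it is positive. Hence $\{T\ge\bar T_2\}$ is a half-line $[z_0,\infty)$ with $z_0\le t_2$. If $b_1\ge z_0$, then clearly $\bar T_1\ge\bar T_2$. If $b_1<z_0$, the same holds because
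\[\int_{b_1}^{t_1}(T-\bar T_2)\ge\int_{b_2}^{t_2}(T-\bar T_2)=0 .\]
In both cases $\nu_1>\nu_2$, which is false.

\paragraph{Step 2: $b_1\le b_2$} Define
\[G(b,t)=\int_b^t\left[2(t-z)-\frac{M\tilde F(z)}{F(z)}\right]F(z)\,dz .\]
By \eqref{eq:key}, $G(b_1,t_1)=G(b_2,t_2)=0$. By \eqref{eq:stein}, $M\tilde F/F=f/F+T/(\kappa F)$. So by (i) and (ii) the bracket is strictly decreasing in $z$. Since $G(b_1,t_1)=0$, the bracket with $t=t_1$ is positive for all $z\le b_1$. Suppose $b_2<b_1$. Then $G(b_2,t_1)>0$. For $t\ge t_1$ we have
\[\partial_tG(b_2,t)=2\int_{b_2}^tF(z)\,dz-M\tilde F(t)\ge2\,\E\psi_1(W)-M\ge\frac{2\delta_1}{w_1}-M=M(2d_1-1)\ge0 .\]
Hence $G(b_2,t_2)>0$, which is false.

\paragraph{Step 3: conclusion} The value $\psi_i(z)/w_i$ is the probability that a uniform point of $[b_i,t_i]$ exceeds $z$. By Steps 1 and 2, $\psi_1/w_1\le\psi_2/w_2$, and so $q_1\le q_2$. Since $d_1\ge1/2$ and $d_2<1$, equation~\eqref{eq:dq} gives
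\[\frac{\delta_2}{\delta_1}=\frac{d_2^2}{d_1^2}\cdot\frac{q_1}{q_2}<4 .\]
This contradicts $\delta_2\ge4\delta_1$. \qed

\section{Proofs of the results in Section~\ref{sec:ex}}

\subsection{Proof of Result~\ref{res:expi}}
Here $\eta(v)=\tanh(cv/2)$, so $m\le c/2$. Since $\eta'$ decreases in $|v|$, we have $\E|U|\le\E|Z|\le1$. Apply Result~\ref{res:mm} at $\delta=1/2$, and put $\kappa_0=\alpha_0/\sigma_0$ and $t_0=1/\sigma_0$. The convex function $x\mapsto\E(x-Z)_+^2$ lies above its tangent line at $0$. Since $(\alpha_0,\sigma_0)\in\mathcal C$,
\[\tfrac12\ge\E(t_0-\kappa_0V-Z)_+^2\ge\tfrac12+2\phi_0(t_0-\kappa_0m).\]
So $t_0\le\kappa_0m\le\kappa_0$. For every $\lambda>0$, \eqref{eq:key} gives $\kappa/2\le m\,\E(t-\tilde W)_+\le m(t+\kappa+\phi_0)$. Letting $\lambda\downarrow0$, we get $\kappa_0/2\le m(2\kappa_0+\phi_0)$. Hence
\[\kappa_0\le\frac{m\sqrt{2/\pi}}{1-2c}<m\sqrt{2/C}=\lim_{\lambda\to\infty}\kappa(C/2,\lambda),\]
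where the equality is \eqref{eq:mean}. The result follows from \eqref{eq:err}. \qed

\subsection{Proofs of Result~\ref{res:exfour} and Result~\ref{res:exinf}}
We need the behavior of $\kappa$ as $\delta\to0$. The limit has the form of a fixed-dimensional asymptotic variance (compare \citealp{koo}), and we derive it from \eqref{eq:system}. The link need not be monotone here. Assume that $m>0$, that $\Prob(V<0)>0$, and that $\eta>-1$ on $(0,\infty)$. Put
\[S(\tau)=\E\left[V\indc{V\le\tau}\right],\qquad I(\tau)=\frac{\big((1+\eta(\tau))\phi(\tau)+S(\tau)\big)^2}{\Prob(V\le\tau)} .\]
On $[0,\infty)$ the function $S$ increases strictly from $S(0)<0$ to $m$. So for each $\bar\nu\ge0$ there is a unique $\tau_{\bar\nu}>0$ with $\tau_{\bar\nu}S(\tau_{\bar\nu})=2\bar\nu$, and every $\tau>\tau_0$ arises from some $\bar\nu>0$.

\begin{lemma}\label{lem:classical}
Suppose that $\eta$ is continuous at $\tau=\tau_{\bar\nu}$. If $\delta\to0$ and $\lambda\delta\to\bar\nu$, then $\delta\,\kappa(\delta,\lambda)^2\to I(\tau)$.
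\end{lemma}
\begin{proof}
By \eqref{eq:saddle}, $\mathcal L$ converges locally uniformly to $\E(1-\alpha V-\sigma Z)_++\bar\nu(\alpha^2+\sigma^2)$. By the strict form of Jensen's inequality, this convex function is strictly smaller at $(\alpha,0)$ than at $(\alpha,\sigma)$ with $\sigma>0$. On $\sigma=0$, its derivative at $\alpha>0$ is $2\bar\nu\alpha-S(1/\alpha)$, which vanishes only at $1/\tau$. So $(1/\tau,0)$ is its unique minimizer. By convexity, $\alpha_*\to1/\tau$ and $\sigma_*\to0$. Then \eqref{eq:gamma} forces $\gamma_*\to0$. Hence $u\to\indc{V\le\tau}$ almost surely, and $q=\E u^2\to\Prob(V\le\tau)$. By \eqref{eq:system},
\[\kappa\sqrt{\delta q}=\frac{\kappa\delta}w=\frac{\kappa P}w+\E[uV].\]
The second term tends to $S(\tau)$. The first is the average of the density of $V+Z/\kappa$ over $[(1-\gamma_*)/\alpha_*,1/\alpha_*]$. It tends to $(1+\eta(\tau))\phi(\tau)$, because $\kappa\to\infty$ and the density of $V$ is bounded and continuous at $\tau$.
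\end{proof}

Suppose that the error \eqref{eq:err} is strictly decreasing in $\kappa$, that $\eta$ is continuous at $\tau_0$ and at some $\tau=\tau_{\bar\nu}>\tau_0$, and that
\begin{equation}\label{eq:crit}
C\,I(\tau_0)<I(\tau).
\end{equation}
Choose $K$ strictly between the two sides. By Lemma~\ref{lem:classical}, for all sufficiently small $\delta$ and all $\lambda'\le1$,
\[\kappa(\delta/C,\lambda')^2\le K/\delta<\kappa(\delta,\bar\nu/\delta)^2 .\]
This implies \eqref{eq:beat}. It remains to verify these conditions for the two links.

\paragraph{The noisy band model} This link is monotone, so the error is strictly decreasing in $\kappa$. We have $S(1)=2\epsilon(\phi(0)-\phi(1))>0$, and $S'(\tau)\ge\tau\phi(\tau)$ on $(0,1)$. So $\tau_0<1$, and $\tau_0\to1$ as $\epsilon\to0$. In the same limit,
\[I(\tau_0)\to\frac{\phi(1)^2}{2\Phi(1)-1},\qquad I(1+\epsilon)\to\frac{4\phi(1)^2}{2\Phi(1)-1}.\]
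Thus for $C<4$ and small $\epsilon$, \eqref{eq:crit} holds with $\tau=1+\epsilon$. This proves Result~\ref{res:exfour}.

\paragraph{The non-monotone model} Put $\omega=\phi(h)-\phi(1)$. The definition of $h$ gives $S(h)=-\epsilon\omega/2$ and $S(1)=\epsilon\omega/2$. So $\tau_0\in(h,1)$, and $m=S(1)+2\phi(1)>0$. As $\epsilon\to0$, $h$ has a positive limit, and so
\[I(\tau_0)\le\frac{\epsilon^2\phi_0^2}{2\Phi(h)-1}\to0,\qquad\text{while}\qquad I(2)=\frac{m^2}{\Prob(V\le2)}\ge4\phi(1)^2 .\]
Thus for any $C$ and small $\epsilon$, \eqref{eq:crit} holds with $\tau=2$. Finally, the function $x\mapsto\int_0^xv\eta(v)\phi(v)\,dv$ is positive on $(0,\infty)$, because it increases outside $(h,1)$, decreases on $(h,1)$, and equals $\epsilon\omega/4$ at $1$. The derivative of \eqref{eq:err} in $\kappa$ is $-2\int_0^\infty\phi(\kappa v)\,v\eta(v)\phi(v)\,dv$, which is therefore negative by integration by parts. This proves Result~\ref{res:exinf}. \qed

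\end{document}
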